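# A Dimension-Free Linearly Convergent Method for Generalized Variational Inequalities with Jumps

Claude

*Autonomous unpublished manuscript*

We study solvable generalized variational inequalities on an arbitrary closed convex set, for pseudomonotone upper semicontinuous mappings with compact convex values. Lipschitz continuity is replaced by two conditions that permit jumps: the mapping is hypomonotone with a known constant, and its values are bounded linear combinations of $m$ unknown Lipschitz vector fields. We give a convergent method that uses one element of the mapping and one variable-metric projection per step. Under a local error bound, it converges $R$-linearly in the number of evaluations. The asymptotic cost per digit is polynomial in $m$ and the condition numbers, and does not depend on the dimension or on the size of the jumps. For deterministic methods, we also show that hypomonotonicity cannot be omitted and that, in high dimension, the quadratic dependence on the condition number is optimal up to logarithms.

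## 1. Introduction

Let $X\subseteq R^n$ be nonempty, closed, and convex, and let $F:X\to 2^{R^n}$ have nonempty values. The generalized variational inequality (GVI) asks for $x^*\in X$ and $\omega^*\in F(x^*)$ with

$$\langle \omega^*,x-x^*\rangle\ge 0,\quad \forall x\in X. \tag{1}$$

We write $X^*$ for its solution set and $d(x)$ for the distance from $x$ to $X^*$.

Chen [1] extended the extragradient-type methods of [2–4] to (1). Theorem 14 of [1] gives convergence when $X^*\neq\emptyset$ and $F$ is pseudomonotone and continuous with compact convex values. Theorem 17 adds Lipschitz continuity in the Hausdorff metric and a local error bound. It states the rate $O(k^{-1/2})$ for general $X$, and a linear rate for $X=R^n$.

These hypotheses leave little room for multivaluedness. Apart from components orthogonal to $X$, they force each $F(x)$ to lie on a ray (compare [5] and Proposition 4 below). Thus even the subdifferential of $|x|$ is excluded.

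Other results remove some of these restrictions. Linear rates under error bounds are classical for single-valued Lipschitz mappings [6, 7]. Burachik and Díaz Millán [8] dispense with monotonicity but retain lower semicontinuity. Konnov's methods [9] allow jumps and have logarithmic complexity under a sharpness condition. For Hölder continuous mappings that are not Lipschitz, the recent estimate in [10] is polynomial in the inverse accuracy. The linear rates of proximal methods [11, 12] count subproblems rather than evaluations of $F$. Ellipsoid methods [13–15] count evaluations, but their linear rates deteriorate with $n$.

The closest results concern minimization. Davis and Jiang [16] obtain local nearly linear convergence for structured nonsmooth functions, and Zhang and Sra [17] obtain linear convergence for functions with unknown smooth pieces. Both use objective values, which (1) does not provide. This raises a question: can a GVI with jumps be solved at a linear rate independent of $n$, without sharpness? We know of no such result for piecewise Lipschitz mappings with unknown pieces, even strongly monotone ones.

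We give a positive answer under Assumptions 2 and 11 below. Let $\ell$ be the hypomonotonicity constant, $L$ the joint Lipschitz constant of the $m$ fields, and $\mu$ the error bound constant. For any $\rho>0$ with $\rho\ge2\ell$, the error after $N$ evaluations is

$$O\left(\exp\left(-\frac{N}{C\,(m+L/\rho)^2\,\kappa^2\ln\kappa}\right)\right),\qquad \kappa=2+\rho\mu, \tag{2}$$

where $C$ is an absolute constant. The hypotheses of [1, Theorem 17] reduce to the case $m=1$, so they yield a linear rate on every $X$.

Our outer iteration is the inexact proximal point method [11], used for hypomonotone problems in [18]. The inner iteration is a shallow-cut ellipsoid method. It adds quadratic inequalities as in [14], and it borrows metric projections and a log-determinant potential from [19]. The new ingredients are a rule for reusing the ellipsoid when the proximal center moves, and a potential of order $m+1$, rather than $n$, that controls all subproblems together.

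Section 2 contains the assumptions and auxiliary facts. Section 3 presents the algorithm, its convergence and rate, and two lower bounds. Section 4 discusses the limitations.

## 2. Preliminaries

Vectors carry the Euclidean norm and matrices the operator norm. For positive definite $A$, put $\|v\|_A^2=\langle Av,v\rangle$. Let $P_X$ be the Euclidean projection and $N_X$ the normal cone. For $x\in X$ and $\xi\in F(x)$, define

$$r(x,\xi)=x-P_X(x-\xi),\qquad \mathcal R(x)=\operatorname{dist}\big(0,F(x)+N_X(x)\big).$$

Since $x=P_X(x+\nu)$ for $\nu\in N_X(x)$ and $P_X$ is nonexpansive,

$$\|r(x,\xi)\|\le\|\xi+\nu\|,\quad \forall\nu\in N_X(x). \tag{3}$$

The letter $C$ denotes absolute constants.

**Definition 1.** The mapping $F$

- (i) is *pseudomonotone* if $\langle\xi,y-x\rangle\ge0$ implies $\langle\zeta,y-x\rangle\ge0$, for all $x,y\in X$, $\xi\in F(x)$, $\zeta\in F(y)$;
- (ii) is *$\ell$-hypomonotone*, where $\ell\ge0$, if $\langle\xi-\zeta,x-y\rangle\ge-\ell\|x-y\|^2$ for all such $x,y,\xi,\zeta$;
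- (iii) has an *$(m,L)$-frame*, where $m\ge1$, if there is an $L$-Lipschitz map $B:X\to R^{n\times m}$ such that
$$F(x)\subseteq\{B(x)\theta:\ \|\theta\|\le1\},\quad \forall x\in X.$$

**Assumption 2.**

- (i) $X^*\ne\emptyset$, and $F$ is pseudomonotone and upper semicontinuous with nonempty compact convex values.
- (ii) $F$ is $\ell$-hypomonotone.
- (iii) $F$ has an $(m,L)$-frame $B$.

The algorithm never evaluates $B$.

**Example 3.** If $F(x)\subseteq\operatorname{conv}\{f_1(x),\dots,f_m(x)\}$ with $L_0$-Lipschitz $f_i$, these fields are the columns of an $(m,\sqrt m L_0)$-frame. In particular, let $X$ be compact and

$$F(x)=\varphi(x)\Big(f(x)+\partial\max_{i\le m}\phi_i(x)\Big),$$

where $\varphi>0$ is Lipschitz, $f$ is monotone and Lipschitz, and the $\phi_i$ are convex with Lipschitz gradients. A positive Lipschitz multiple of a bounded monotone mapping is pseudomonotone and hypomonotone, so Assumption 2 holds. In general this $F$ is not monotone, not lower semicontinuous, and not a subdifferential.

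The next result places the setting of [1, Theorem 17] within ours. Its first step is a form of the single-directional property of [5]. Let $\Pi$ be the orthogonal projection onto $E=\operatorname{span}(X-X)$.

**Proposition 4.** *Suppose Assumption 2(i) holds and $F$ is $L$-Lipschitz in the Hausdorff metric. Let $f(x)$ be the element of least norm in $\Pi F(x)$. Then $f$ is $L$-Lipschitz, has the same solution set as $F$, and satisfies Assumption 2 with $\ell=L$, $m=1$, and $B=f$.*

*Proof.* The mapping $\Pi F$ is pseudomonotone and $L$-Lipschitz, and it has the same solutions as $F$. Let $x$ be in the relative interior of $X$, let $u,v\in\Pi F(x)$, and let $e\in E$ satisfy $\langle u,e\rangle\ge0$. For small $t>0$, every $w\in\Pi F(x+te)$ satisfies $\langle w,e\rangle\ge0$, and some such $w$ is within $Lt\|e\|$ of $v$. Hence $\langle v,e\rangle\ge0$. By Farkas' lemma, $v$ is a nonnegative multiple of $u$, so $\langle u,v\rangle=\|u\|\|v\|$. This identity extends to all $x\in X$ by continuity. Thus each $\Pi F(x)$ lies on a ray from the origin.

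It follows that $f(x)$ is a nonnegative multiple of every element of $\Pi F(x)$, so the solution sets agree.

Now let $\|f(x)\|\ge\|f(y)\|$ and $f(x)\ne0$. Some $\lambda\ge1$ satisfies $\|\lambda f(x)-f(y)\|\le L\|x-y\|$. The left side is nondecreasing in $\lambda\ge1$, so $f$ is $L$-Lipschitz. The other assertions follow at once. $\square$

Fix $\rho>0$ with $\rho\ge2\ell$. For $x,y\in X$, set

$$G_x(y)=\rho^{-1}F(y)+y-x.$$

Under Assumption 2(ii), $G_x$ is strongly monotone with modulus $1/2$.

**Lemma 5.** *Under Assumption 2(i)–(ii), each $x\in X$ determines a unique $p=p(x)\in X$ such that $-g^*\in N_X(p)$ for some $g^*\in G_x(p)$. Moreover:*

- *(i) $\mathcal R(p)\le\rho\|x-p\|$;*
- *(ii) $\langle g,y-p\rangle\ge\frac12\|y-p\|^2$ for $y\in X$ and $g\in G_x(y)$;*
- *(iii) $\|p(x')-p(x)\|\le2\|x'-x\|$ for $x'\in X$;*
- *(iv) $\|p-x^*\|^2\le\|x-x^*\|^2-\|x-p\|^2$ for $x^*\in X^*$.*

*Proof.* A GVI on a nonempty compact convex set is solvable if its mapping is upper semicontinuous with nonempty compact convex values [20]. Take $\xi\in F(x)$, and apply this to $G_x$ on the intersection of $X$ with a ball about $x$ of radius greater than $2\|\xi\|/\rho$. By strong monotonicity, the solution is within $2\|\xi\|/\rho$ of $x$. It therefore solves the problem on $X$.

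Strong monotonicity also gives (ii) and uniqueness. Write $g^*=\zeta/\rho+p-x$ with $\zeta\in F(p)$. Then $\rho(x-p)=\zeta-\rho g^*\in F(p)+N_X(p)$, which proves (i).

Let $g'$ be the element associated with $p'=p(x')$. Applying (ii) to $g'+x'-x\in G_x(p')$ gives $\frac12\|p'-p\|^2\le\langle x'-x,p'-p\rangle$, and hence (iii).

Finally, pseudomonotonicity gives $\langle p-x,x^*-p\rangle\ge\langle\zeta,p-x^*\rangle/\rho\ge0$, which implies (iv). $\square$

In particular, $X^*$ is the fixed point set of $p(\cdot)$ and is closed.

## 3. Main Results

Assumption 2 is in force through Remark 14, except in Corollary 13(i). For $x\in X$ and $\varepsilon>0$, define

$$Z(x,\varepsilon)=\Big\{u\in X:\ \langle g,u-y\rangle+\tfrac14\|u-y\|^2\le\tfrac{\varepsilon^2}{32}\ \text{ for all } y\in X,\ g\in G_x(y)\Big\}.$$

By Lemma 5(ii), $p(x)\in Z(x,\varepsilon)$. Taking $(y,g)=(p(x),g^*)$ shows that

$$\|u-p(x)\|\le\varepsilon/\sqrt8,\quad \forall u\in Z(x,\varepsilon). \tag{4}$$

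These sets can be very thin across a jump. The following lemma compares them without reference to the size of the jump.

**Lemma 6.** *Let $x,x'\in X$, $\varepsilon,\varepsilon'>0$, $p=p(x)$, $\Delta=\|x'-x\|$, and*

$$\Lambda=2+\frac{2\varepsilon'^2+128\Delta^2}{\varepsilon^2}. \tag{5}$$

*Then $p+(u-p)/\Lambda\in Z(x,\varepsilon)$ for every $u\in Z(x',\varepsilon')$.*

*Proof.* Fix $y\in X$ and $g\in G_x(y)$. Put $z=\|p-y\|$ and $H(v)=\langle g,v-y\rangle+\frac14\|v-y\|^2$. Then $H$ is convex and $H(p)\le-z^2/4$.

By (4) and Lemma 5(iii), $\|u-p\|\le\varepsilon'/\sqrt8+2\Delta$. Since $g+x-x'\in G_{x'}(y)$,

$$H(u)\le\frac{\varepsilon'^2}{32}+\Delta\Big(\frac{\varepsilon'}{\sqrt8}+2\Delta+z\Big)\le\frac{\varepsilon'^2}{16}+3\Delta^2+\Delta z.$$

With $\lambda=1/\Lambda\le1/2$, we obtain

$$H\big(p+\lambda(u-p)\big)\le\lambda\Big(\frac{\varepsilon'^2}{16}+3\Delta^2\Big)+\lambda\Delta z-\frac{z^2}{8}\le\lambda\Big(\frac{\varepsilon'^2}{16}+4\Delta^2\Big)\le\frac{\varepsilon^2}{32}.\qquad\square$$

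The algorithm keeps an ellipsoid around $Z(x^k,\varepsilon_k)$. It shrinks this ellipsoid until the center approximates $p(x^k)$, moves the proximal center there, and enlarges the ellipsoid according to Lemma 6. Information about the jumps is thus carried from one subproblem to the next.

**Algorithm 7.** Choose $\rho>0$ with $\rho\ge2\ell$, a number $q\ge m+L/\rho$, a point $x^0\in X$, and $\xi^0\in F(x^0)$. If $\xi^0=0$, stop. Otherwise put

$$\tau=\frac1{256q},\qquad h_s=2^{-s}\frac{\|\xi^0\|}{\rho}\quad(s\ge0).$$

Initialize $y=x^0$, $a=(3h_0)^{-2}$, $A=aI$, $k=s=0$, $j=1$, and $\varepsilon_0=h_0/4$.

*Step 1.* While $a\varepsilon_k^2<1$, repeat the following pass. Take any $\xi\in F(y)$ and compute, with $\tau/0=\infty$,

$$g=\frac{\xi}{\rho}+y-x^k,\qquad t=\min\Big\{\frac{\tau}{\|g\|_{A^{-1}}},\,32\tau^2a\Big\},\qquad \tilde A=A+\frac{t^2}{\tau}gg^{T}+\frac t4I.$$

Replace $(y,A,a)$ by

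$$y^+=\arg\min_{u\in X}\|u-y+t\tilde A^{-1}g\|_{\tilde A},\qquad A^+=\frac{\tilde A}{1+4\tau^2},\qquad a^+=\frac{a+t/4}{1+4\tau^2}.$$

*Step 2.* Set $x^{k+1}=y$ and $\Delta_k=\|x^{k+1}-x^k\|$. If $\Delta_k\le h_s$, increase $s$ by one and reset $j=1$. Otherwise increase $j$ by one. Put $\varepsilon_{k+1}=h_s/(4j^2)$. Compute $\Lambda_k$ from (5) with $(\varepsilon,\varepsilon',\Delta)=(\varepsilon_k,\varepsilon_{k+1},\Delta_k)$, and divide $A$ and $a$ by $4\Lambda_k^2$.

*Step 3.* Increase $k$ by one and return to Step 1.

If $\xi^0=0$, then $x^0\in X^*$, so we assume $\xi^0\neq0$ below. An *evaluation* is a request for one element of $F(y)$. The iterations that begin with a given value of $s$ form *stage $s$*. We put $M=\|B(x^0)\|$, so that $\rho h_0\le M$.

We first verify that the ellipsoids remain valid.

**Lemma 8.** *Before and after every pass of iteration $k$,*

$$A\succeq aI,\qquad a\varepsilon_k^2\le2,\qquad \|u-y\|_A\le1\quad\forall u\in Z(x^k,\varepsilon_k). \tag{6}$$

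*Consequently, when Step 1 ends,*

$$\|x^{k+1}-p(x^k)\|\le\varepsilon_k. \tag{7}$$

*Proof.* Initially, (6) follows from (4) and $\|p(x^0)-x^0\|\le2h_0$.

Consider a pass. The first two assertions persist because $\tilde A\succeq(a+t/4)I$ and $a^+\le2a$. Let $u\in Z(x^k,\varepsilon_k)$, $v=u-y$, and $z=t\langle g,v\rangle$. Then

$$|z|\le\tau,\qquad z+\frac t4\|v\|^2\le\frac{t\varepsilon_k^2}{32}\le\tau^2.$$

The quantity $2z+z^2/\tau$ is at most $z$ if $z\le0$, and at most $3z$ if $z>0$. In either case,

$$2z+\frac{z^2}{\tau}+\frac t4\|v\|^2\le3\tau^2.$$

Adding $\|v\|_A^2\le1$ and completing the square gives

$$\|v+t\tilde A^{-1}g\|_{\tilde A}^2\le1+3\tau^2+t^2\|g\|_{\tilde A^{-1}}^2\le1+4\tau^2.$$

Projection onto $X$ in the $\tilde A$-norm does not increase the distance to $u\in X$. Hence $\|u-y^+\|_{A^+}\le1$.

Next consider Step 2. By Lemma 6, each $u\in Z(x^{k+1},\varepsilon_{k+1})$ equals $\Lambda_kw-(\Lambda_k-1)p(x^k)$ for some $w\in Z(x^k,\varepsilon_k)$. Thus $\|u-y\|_A\le2\Lambda_k$ before the division. Also $a\varepsilon_{k+1}^2\le2\varepsilon_{k+1}^2/\varepsilon_k^2\le\Lambda_k$ before the division. So (6) holds afterwards, with $a\varepsilon_{k+1}^2<1$.

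Finally, (6) gives $\|y-p(x^k)\|\le a^{-1/2}$, which proves (7). $\square$

The next lemma bounds the work for all subproblems at once.

**Lemma 9.** *Step 1 always terminates. The total number of passes in iterations $0,\dots,k$ is at most*

$$2^{14}q^2\Big(4\ln\frac{2M}{\rho h_0}+12\ln\frac{18h_0^2}{\varepsilon_k^2}+50\sum_{i<k}\ln\Lambda_i\Big). \tag{8}$$

*Proof.* During iteration $k$, write $p=p(x^k)$ and define the $n\times(m+1)$ matrices

$$U=4\,[\,B(p)/\rho,\ \ p-x^k\,],\qquad W=32\tau a\,A^{-1/2}U.$$

We use the potential

$$\Phi=\Psi-12q\ln a,\qquad \Psi=\ln\det(I+W^TW)\ge0.$$

Note that $m+1\le2q$ and $32\tau q=1/8$.

*Effect of a pass.* Since $t/4\le8\tau^2a$,

$$(a^+)^2(A^+)^{-1}\preceq(1+8\tau^2)^2a^2\Big(A+\frac{t^2}{\tau}gg^T\Big)^{-1}. \tag{9}$$

The factor $(1+8\tau^2)^2$ increases $\Psi$ by at most $16(m+1)\tau^2\le32q\tau^2$.

Suppose first that $t=32\tau^2a$. Then $\ln(a^+/a)=\ln\frac{1+8\tau^2}{1+4\tau^2}\ge3\tau^2$, and

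$$\Phi^+-\Phi\le32q\tau^2-36q\tau^2=-4q\tau^2.$$

Otherwise $t=\tau/\sigma$, where $\sigma=\|g\|_{A^{-1}}>1/(32\tau a)$. Write $\xi=B(y)\theta_0$ with $\|\theta_0\|\le1$. Then $g=U\theta+e$, where

$$\theta=\tfrac14(\theta_0,1),\qquad e=\rho^{-1}\big(B(y)-B(p)\big)\theta_0+y-p.$$

By (6), $\|e\|\le q/\sqrt a$. The unit vector $\hat g=A^{-1/2}g/\sigma$ equals $W\theta/(32\tau a\sigma)+A^{-1/2}e/\sigma$. Since $\|(I+WW^T)^{-1/2}W\|\le1$,

$$\|(I+WW^T)^{-1/2}\hat g\|\le\|\theta\|+\frac{q}{a\sigma}\le\frac{\sqrt2}{4}+\frac18<\frac12.$$

With $\beta=\tau/(1+\tau)$, the inverse on the right of (9) is $A^{-1/2}(I-\beta\hat g\hat g^T)A^{-1/2}$. The rank-one determinant formula gives

$$\frac{\det\big(I+W^T(I-\beta\hat g\hat g^T)W\big)}{\det(I+W^TW)}=1-\beta\big(1-\hat g^T(I+WW^T)^{-1}\hat g\big)\le1-\frac{3\beta}4\le \exp(-\tau/2).$$

Also $\ln(a^+/a)\ge-4\tau^2$. Therefore

$$\Phi^+-\Phi\le-\frac\tau2+32q\tau^2+48q\tau^2=-48q\tau^2.$$

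So every pass decreases $\Phi$ by at least $4q\tau^2=2^{-14}/q$.

*Effect of Step 2.* Denote the new quantities by primes. Lemma 5(iii) gives $\|U'-U\|\le4(2L/\rho+3)\Delta_k\le12q\Delta_k$. Using $\|aA^{-1/2}\|\le\sqrt2/\varepsilon_k$ and $\Lambda_k\ge32\Delta_k/\varepsilon_k$, we find

$$\Big\|W'-\frac{W}{2\Lambda_k}\Big\|\le\frac{32\tau\cdot\sqrt2\cdot12q\Delta_k}{2\Lambda_k\varepsilon_k}\le\frac12.$$

Hence $W'^TW'\preceq W^TW+\frac12I$, and $\Psi'\le\Psi+2q\ln(3/2)\le\Psi+q$. Since $\Lambda_k\ge2$,

$$\Phi'-\Phi\le q+24q\ln(2\Lambda_k)\le50q\ln\Lambda_k.$$

*Initial and final values.* Initially $\|U\|\le4(M/\rho+2qh_0)\le12qM/\rho$. Thus $\|W\|\le M/(2\rho h_0)$ and

$$\Phi\le4q\ln\frac{2M}{\rho h_0}+12q\ln(9h_0^2).$$

Throughout iteration $k$, (6) gives $\Phi\ge-12q\ln(2/\varepsilon_k^2)$. Summing the changes of $\Phi$ proves termination and (8). $\square$

We can now prove global convergence. Let $D_s$ be the distance to $X^*$ from the first iterate of stage $s$, and put $\kappa_s=2+D_s/h_s$.

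**Theorem 10.** *Under Assumption 2, every stage of Algorithm 7 is finite and $\{x^k\}$ converges to some $\bar x\in X^*$. Moreover, $d(x^k)\le D_0+h_0$ for all $k$, and*

$$\|x^k-\bar x\|\le2\kappa_sh_s\quad\text{for every $k$ in stage $s$}. \tag{10}$$

*The number $N_s$ of evaluations through the end of stage $s$ satisfies*

$$N_s\le Cq^2\Big(\ln\frac{2M}{\rho h_0}+\sum_{i=0}^s\kappa_i^2\ln\kappa_i\Big). \tag{11}$$

*Proof.* Write $p^k=p(x^k)$. By (7) and Lemma 5(iv), every $x^*\in X^*$ satisfies

$$\|x^{k+1}-x^*\|\le\|p^k-x^*\|+\varepsilon_k\le\|x^k-x^*\|+\varepsilon_k. \tag{12}$$

The tolerances in stage $s$ sum to at most $\pi^2h_s/24<h_s/2$. Those in stage $s$ and all later stages sum to less than $h_s$. In particular, $d(x^k)\le D_0+h_0$.

Let $x^*$ be a solution nearest to the first iterate of stage $s$. Let $E_k$ be the sum of the $\varepsilon_i$ with $i\ge k$ in that stage, and put $b_k=\|x^k-x^*\|+E_k$. For $k$ in the stage, (12) and Lemma 5(iv) give

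$$b_k^2-b_{k+1}^2\ge\big(\|x^k-x^*\|+E_k\big)^2-\big(\|p^k-x^*\|+E_k\big)^2\ge\|x^k-p^k\|^2.$$

Consequently,

$$\sum_{k\text{ in stage }s}\|x^k-p^k\|^2\le(D_s+h_s/2)^2. \tag{13}$$

An iteration that does not end the stage has $\|x^k-p^k\|\ge\Delta_k-\varepsilon_k\ge h_s/2$. So the stage has at most $1+(2D_s/h_s+1)^2\le4\kappa_s^2$ iterations.

The sequence is bounded by (12). At the last iteration of stage $s$,

$$\|x^k-p^k\|\le5h_s/4. \tag{14}$$

By continuity of $p(\cdot)$, a cluster point $\bar x$ of these iterates is a solution. Applying (12) with $x^*=\bar x$ shows that the whole sequence converges to $\bar x$. From stage $s$ on, all iterates are within $D_s+h_s$ of the nearest solution chosen above. The same is then true of $\bar x$, which proves (10).

Finally, within stage $s$ we have

$$\varepsilon_k\ge\frac{h_s}{64\kappa_s^4},\qquad \varepsilon_{k+1}\le\frac{h_s}{4},\qquad \Delta_k\le\kappa_sh_s,$$

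the last by (7) and (13). Hence $\Lambda_k\le2^{20}\kappa_s^{10}\le\kappa_s^{30}$ and $\ln(18h_0^2/\varepsilon_k^2)\le s\ln4+25\ln\kappa_s$. Substitution in (8) gives (11). $\square$

The linear rate requires an error bound.

**Assumption 11.** There are $\mu,\delta>0$ such that $d(x)\le\mu\mathcal R(x)$ whenever $x\in X$ and $\mathcal R(x)\le\delta$.

By (3), this follows from the projection-type bound of [1, Assumption 16], namely

$$d(x)\le\mu\|r(x,\xi)\|\quad\text{whenever } x\in X,\ \xi\in F(x),\ \|r(x,\xi)\|\le\delta. \tag{15}$$

Assumption 11 also holds in Example 3 whenever $f$ is strongly monotone.

Let $x(N)$ denote the iterate $x^k$ that is current at the $N$th evaluation. Our main result is the following.

**Theorem 12.** *Let Assumptions 2 and 11 hold, and put*

$$\bar\mu=\max\Big\{\mu,\frac{d(x^0)+h_0}{\delta}\Big\},\qquad \bar\kappa=2+\rho\bar\mu,\qquad \kappa=2+\rho\mu.$$

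*For every choice of the elements $\xi$ in Algorithm 7, the following statements hold.*

*(i) For all $N\ge1$,*

$$\|x(N)-\bar x\|\le\frac{24\bar\kappa M}{\rho}\exp\Big(-\frac{N}{Cq^2\bar\kappa^2\ln\bar\kappa}\Big).$$

*(ii) As $N\to\infty$,*

$$\|x(N)-\bar x\|=O\Big(\exp\Big(-\frac{N}{Cq^2\kappa^2\ln\kappa}\Big)\Big).$$

*Proof.* (i) Every $z\in X$ with $d(z)\le D_0+h_0$ satisfies $d(z)\le\bar\mu\mathcal R(z)$, whether or not $\mathcal R(z)\le\delta$. This applies to $x^0$ and, by Lemma 5(iv), to every $p^k$. Thus $D_0\le\rho\bar\mu h_0$. At the last iteration of stage $s$, Lemma 5(i), (7), and (14) give

$$D_{s+1}\le d(p^k)+\varepsilon_k\le\tfrac54\rho\bar\mu h_s+\tfrac14h_s. \tag{16}$$

Hence $\kappa_s\le3\bar\kappa$ for all $s$. If the $N$th evaluation occurs in stage $s$, then (11) yields

$$N\le Cq^2\bar\kappa^2\ln\bar\kappa\cdot\ln\frac{4M}{\rho h_s},$$

while (10) yields $\|x(N)-\bar x\|\le6\bar\kappa h_s$. Eliminating $h_s$ proves (i).

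(ii) Once $5\rho h_s/4\le\delta$, inequality (16) holds with $\mu$ in place of $\bar\mu$. So $\kappa_s\le3\kappa$ for all large $s$, and $N_s\le Cq^2\kappa^2(\ln\kappa)s+O(1)$. The claim follows from (10). $\square$

Taking $q=m+L/\rho$ gives (2). Two special cases deserve mention.

**Corollary 13.** *Let $X$ be any nonempty closed convex set.*

*(i) Assume the hypotheses of [1, Theorem 17]: Assumption 2(i), Hausdorff Lipschitz continuity with constant $L>0$, and (15). Apply Algorithm 7 to the mapping $f$ of Proposition 4, with $\rho=2L$ and $q=2$. Then*

$$\|x(N)-\bar x\|=O\Big(\exp\Big(-\frac{N}{C(2+L\mu)^2\ln(2+L\mu)}\Big)\Big).$$

*(ii) If Assumptions 2 and 11 hold and $F$ is monotone, then $\rho=1/\mu$ and $q=m+L\mu$ give*

$$\|x(N)-\bar x\|=O\Big(\exp\Big(-\frac{N}{C(m+L\mu)^2}\Big)\Big).$$

*Proof.* For (i), write $f(x)=\Pi\xi$ with $\xi\in F(x)$. Since $N_X(x)$ is invariant under translation by $E^\perp$, we have $f(x)+N_X(x)=\xi+N_X(x)$. Thus (3) and (15) give Assumption 11 for $f$. Both statements now follow from Theorem 12, with $\ell=0$ in (ii). $\square$

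**Remark 14.** Knowledge of $m$ and $L$ can be avoided. Keep a separate triple $(y,A,a)$ for each $q=2^i$, $i\ge0$, with common $x^k$ and $\varepsilon_k$. Give the $N$th pass to copy $i$ if $2^i$ is the largest power of two dividing $N$. End Step 1 when any copy has $a\varepsilon_k^2\ge1$, take its center as $x^{k+1}$, and rescale all copies. Copies not yet used coincide, so only finitely many are stored.

Lemma 8 holds for every copy. The count (8) holds for the first copy with $2^i\ge m+L/\rho$, which receives one pass in every $2^{i+1}$. Theorems 10 and 12 therefore remain true with $(m+L/\rho)^3$ in place of $q^2$.

We finish with two lower bounds. Both use the resisting-oracle technique [21], and the second also uses the chain idea of [22]. They rest on one construction.

**Lemma 15.** *Let $\psi_k$, $k\in\mathbb Z$, be smooth strictly convex functions on $R^n$, and let $S_k=\{\psi_k\le0\}$. Suppose that $\psi_{k-1}<0$ on $S_k$, $\bigcup S_k=R^n$, and $\bigcap S_k=\{c\}$. For $x\in S_{k-1}\setminus S_k$, put*

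$$\sigma(x)=\frac{-\psi_{k-1}(x)}{\psi_k(x)-\psi_{k-1}(x)},\qquad V(x)=(1-\sigma(x))\nabla\psi_{k-1}(x)+\sigma(x)\nabla\psi_k(x).$$

*Then $\langle V(x),x-c\rangle>0$, and $\nu=V/\|V\|$ is continuous and pseudomonotone on $R^n\setminus\{c\}$.*

*Proof.* For $t=k-1+\sigma$ with $0\le\sigma<1$, set $\psi_t=(1-\sigma)\psi_{k-1}+\sigma\psi_k$. Put $t(x)=k-1+\sigma(x)$ on $S_{k-1}\setminus S_k$. By nesting, $\psi_t(y)$ has the sign of $t-t(y)$ for $y\neq c$, and $\psi_t(c)<0$. The first assertion follows from convexity of $\psi_{t(x)}$.

If $\langle V(x),y-x\rangle\ge0$, then $\psi_{t(x)}(y)\ge0$, so $t(y)\le t(x)$. Hence $\psi_{t(y)}(x)\le0$, and convexity gives $\langle V(y),x-y\rangle\le0$. Continuity holds because adjacent formulas agree on $\partial S_k$. $\square$

The first bound shows that no uniform rate survives the removal of hypomonotonicity, even in the plane.

**Proposition 16.** *Let $X=R^2$. For every $N$ and every deterministic method making $N$ evaluations, there is a mapping $F$ with the following properties. It satisfies Assumption 2(i), Assumption 2(iii) with $B=I$, and Assumption 11 with $\mu=1$ and $\delta=1/2$. Its unique solution lies in the unit disc, at distance at least $1/2$ from the output of the method.*

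*Proof.* For $k\le0$, let $S_k$ be the disc of radius $2^{-k}$ about $0$. Suppose that the interior of $S_{k-1}$ contains a horizontal segment of length one. Given the $k$th query, move this segment slightly so that it misses the query. Enclose it in the interior of a thin ellipse $S_k\subset\operatorname{int}S_{k-1}$ that also misses the query. Describe each ellipse by a quadratic $\psi_k$, and answer with the field $\nu$ of Lemma 15. This answer does not depend on later ellipses.

After $N$ queries, let $c$ be an endpoint of the last segment at distance at least $1/2$ from the output. Complete the family with discs shrinking to $c$. Set $F(x)=\{\nu(x)\}$ for $x\ne c$, and let $F(c)$ be the closed unit disc. This mapping is upper semicontinuous, and it is pseudomonotone by Lemma 15. The error bound holds because $\mathcal R(x)=1$ for $x\ne c$. $\square$

The second bound concerns the condition number.

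**Proposition 17.** *Let $T\ge100$ and $N\ge1$ be integers, and let $X=R^n$ with $n\ge2N+T$. For every deterministic method making $N$ evaluations, there is a single-valued pseudomonotone $10$-Lipschitz mapping $F$ with a unique zero $c\neq0$ such that*

$$\|x-c\|\le3\sqrt T\ln(7T)\,\|F(x)\|,\quad\forall x\in R^n,$$

*and the output $\hat x$ satisfies $\|\hat x-c\|\ge\frac12\exp(-N/T)\|c\|$.*

*Proof.* Put $\alpha=\ln(7T)$, $b_k=(1+1/T)^{-k}$, and $K=N+T$. Note that $4\le\alpha\le\sqrt T/1.01$. For orthonormal $v_1,\dots,v_K$, define

$$w_j=\frac{\langle v_j,x\rangle}{b_j}-\alpha,\qquad c^k=\sum_j\alpha b_jv_j,\qquad c=c^K,$$

$$\psi_k(x)=\sum_jb_j(\cosh w_j-1)+\frac{\|x-c^k\|^2}{\alpha^2b_k}-3Tb_k,$$

where both sums run over $1\le j\le\min\{k,K\}$.

*Nesting.* Let $u_k=\psi_k-\psi_{k-1}$ and $Q_k=\|x-c^k\|^2/(\alpha^2Tb_{k-1})$. For $1\le k\le K$,

$$u_k=Q_k+b_k(\cosh w_k+2)-\frac{b_k^2}{b_{k-1}}\Big(1+\frac{2w_k}\alpha\Big)\ge Q_k+b_k\Big(1+\frac12\cosh w_k\Big).$$

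For other $k$, $u_k=Q_k+3b_k$. Since $\|\nabla Q_k\|\le Q_k/b_k+1/2$, in both cases

$$u_k\ge b_k,\qquad \|\nabla u_k\|\le2u_k/b_k. \tag{17}$$

Moreover, $\|c-c^k\|^2\le\alpha^2Tb_k^2/2$, and $\|x-c^k\|\le\alpha\sqrt{3T}\,b_k$ on $S_k$. Therefore

$$\psi_k(c)\le-\tfrac52Tb_k,\qquad \|x-c\|\le\tfrac52\alpha\sqrt T\,b_k\quad\text{on }S_k. \tag{18}$$

For $k\le0$, the $S_k$ are balls that exhaust $R^n$. So Lemma 15 applies. Define $F(c)=0$ and

$$F=\gamma\nu,\qquad \gamma=(1-\sigma)b_{k-1}+\sigma b_k\quad\text{on }S_{k-1}\setminus S_k.$$

This mapping is continuous and pseudomonotone, and (18) gives the error bound.

*Lipschitz continuity.* Fix $x\in S_{k-1}\setminus S_k$ and put $t=t(x)$. Convexity and (18) give $\langle V,x-c\rangle\ge\frac52Tb_k$, so $\|V\|\ge\sqrt T/(1.01\alpha)\ge1$.

Let $\omega_j$ be the weight of the $j$th hyperbolic term in $\psi_t$, namely $1$ for $j<k$ and $\sigma$ for $j=k$. From $\psi_t(x)=0$ we get $\sum_j\omega_j(\cosh w_j-1)\le3T+3$. Since $\sinh^2w=(\cosh w-1)^2+2(\cosh w-1)$, these terms contribute a vector of norm at most $3T+4$ to $V$. The quadratic terms contribute at most $2(1.01\sqrt{3T}+1)/\alpha\le\sqrt T$. Thus $\|V\|\le4T$.

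Next, $\langle V,v_j\rangle$ is the sum of $\omega_j\sinh w_j$, a positive multiple of $w_j$, and a number in $[0,2/\alpha]$. Hence $\omega_j\cosh w_j\le\|V\|+3/2$, and

$$\|\nabla^2\psi_t(x)\|\le(\|V\|+2)/b_k\le3\|V\|/b_k.$$

Differentiation gives $\nabla\sigma=-V/u_k$, so the Jacobian of $V$ is $\nabla^2\psi_t-\nabla u_kV^T/u_k$. By (17), the Jacobian of $\nu$ has norm at most $5/b_k$, and $\|\nabla\gamma\|\le\|V\|/T\le4$. The Jacobian of $F$ therefore has norm at most $4+5.05<10$. By strict convexity, a segment avoiding $c$ meets the boundaries $\partial S_k$ in finitely many points altogether. So $F$ is $10$-Lipschitz.

*Choice of the vectors.* For $j\le N$, choose $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to the $j$th query. At that query, $\psi_j\ge b_j(\cosh\alpha-1-3T)>0$. The answer therefore depends only on $v_1,\dots,v_j$, and the construction is consistent. Choose the remaining $T$ vectors orthogonal to their predecessors and to $\hat x$. Then

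$$\|\hat x-c\|^2\ge\alpha^2\sum_{j=N+1}^{N+T}b_j^2\ge b_N^2(1-b_T^2)\|c\|^2\ge\tfrac34\exp(-2N/T)\|c\|^2.\qquad\square$$

Here $L\mu=30\sqrt T\ln(7T)$, so $T$ is of order $(L\mu)^2/\ln^2(L\mu)$. Thus, for deterministic bounds that hold uniformly in $n$, the power $\bar\kappa^2$ in Theorem 12(i) cannot be lowered, even when $m=1$.

## 4. Discussion

Theorem 12 weakens the hypotheses of [1, Theorem 17] and strengthens its conclusion. Lower semicontinuity is not required, jumps are allowed, and the rate is linear on every closed convex set. Pseudomonotonicity enters the convergence proof only in Lemma 5(iv). Theorems 10 and 12 therefore remain true if it is replaced by the condition $\langle\zeta,y-x^*\rangle\ge0$ for all $x^*\in X^*$, $y\in X$, and $\zeta\in F(y)$.

These gains have a cost. Unlike the method of [1], Algorithm 7 needs an upper bound for $\ell$, stores a matrix, and projects in a variable metric. Our estimates count evaluations and such projections, not arithmetic operations, and the absolute constants are large. Some dependence on $m$ is unavoidable, as the classical lower bounds for a quadratic plus a maximum of linear functions show [21]. We have not shown that the factor $q^2$ is optimal, and we leave open whether it can be replaced by $q$.
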